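\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\bA}{\mathbf A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[A sharp error estimate for WeightedPINN controls]{A Sharp Error Estimate for the Computational Control of Semilinear Equations with WeightedPINNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The WeightedPINN method of Kurbanov, Phung and Tran computes controls for semilinear heat and wave equations from a min--max loss. Their bound on the distance to the exact state--control pairs is restricted to linear equations. For the heat equation it also assumes that the computed control can be made exact at small cost.

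We show that the adversarial weights enforce a local bound on every term of the equation. Consequently, for every Lipschitz nonlinearity and every target, a vanishing loss forces the distance to vanish, which is false for the unweighted loss. For the heat equation, a loss $\delta$ gives a distance $O(|\log\delta|^{-1/2})$ in three situations: steady targets; autonomous linear equations; and $C^{1,1}$ nonlinearities with arbitrary targets, in one dimension or when the uncontrolled region consists of balls. A matching lower bound holds in every dimension. We also extend the known $\delta^{1/2}$ estimates to nonlinear equations, determine the exact threshold for the penalty parameter, and prove an algebraic rate for the loss in terms of the network size.
\end{abstract}
\maketitle

\section{Introduction}

Controllability theory determines when an evolution equation can be steered to a given target, and much is known for semilinear heat and wave equations \cite{FI,FZ,Zu,FYZ}. A computed control, however, satisfies the equation and meets the target only approximately, and one must ask whether an exact control lies nearby. For the heat equation this problem is ill-posed. The map from the control to the final state is compact, so a small miss can be very expensive to repair.

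Physics-informed neural networks (PINNs) \cite{RPK} can compute the state and the control together by minimizing residuals. Kurbanov, Phung and Tran \cite{KPT} introduced a variant, WeightedPINN, in which each term of the equation carries its own adversarial weight. For internal controls their analysis has two parts. Theorems 3.1 and 3.2 of \cite{KPT} show that the loss can be made small. Theorems 3.3 and 3.4 there show that a loss $\delta$ places the networks within $C\delta^{1/2}$ of the set $\cA$ of exact state--control pairs.

The second part is proved for linear equations, and the nonlinear case is posed there as an open problem. For the heat equation it also requires hypothesis (A3) of \cite{KPT}: the computed control becomes exact after it and the initial state are changed by at most $\delta^{1/2}$. This hypothesis is close to the desired conclusion and cannot be read from the loss. Our aim is to remove both restrictions.

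\subsection{Positioning with respect to existing error estimates}
We group the closest work under four headings.

\medskip\noindent\emph{(A) Exactly controllable linear systems.}
Garc\'ia-Cervera, Kessler and Periago \cite{GKP} derive PINN error bounds from observability, and Nguyen Gia Hien \cite{Hien} bounds the error of neural minimum-norm wave controls by residuals. These results rest on exact controllability, which the heat equation lacks.

\medskip\noindent\emph{(B) Least-squares and Newton methods.}
M\"unch and Tr\'elat \cite{MT} and Lemoine and M\"unch \cite{LM} correct approximate controlled pairs of semilinear wave equations with $C^1$ nonlinearity in dimension at most three. Nguyen, Tran and Tu \cite{NTT} certify a nearby exact control for a Galerkin system. The parabolic method of \cite{LMM} measures the residual with a weight that blows up at the final time, and the WeightedPINN loss does not control such a norm.

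\medskip\noindent\emph{(C) Penalized and optimal control problems.}
Kwon \cite{Kwon} obtains rates for minimizers of a penalized linear heat problem under spectral summability conditions. A local residual bound for a semilinear optimality system is proved in \cite{QMD}. We consider arbitrary pairs of small loss, which satisfy no optimality condition.

\medskip\noindent\emph{(D) Tools from parabolic control.}
Our proofs borrow the Carleman method of Fursikov and Imanuvilov \cite{FI}, the fixed point argument of \cite{Zu,FZ}, and the translation in time that Mizel and Seidman \cite{MS} used for the bang-bang property. The Gaussian weight in Lemma \ref{L:ball} comes from the work of Dard\'e and Ervedoza \cite{DE} on reachable states; see \cite{ET} for reachable states in higher dimensions. The lower bound uses the power series method of \cite{MRR1}, the holomorphy of reachable states on a square \cite{MRR2}, and the classical repeated averages of \cite[Section 1.3]{Ho}.

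\subsection{The reconstruction problem and the main estimate}
Let $J$ be the WeightedPINN loss after maximization over the weights. Our main result, Theorem \ref{T:main}, is the estimate
\begin{equation}\label{main}
J(u_\theta,f_{\bar\theta})\le\delta\quad\Longrightarrow\quad
\dist\big((u_\theta,f_{\bar\theta}),\cA\big)\le C|\log\delta|^{-1/2}
\end{equation}
for the heat equation, in the three situations listed in the abstract. They include null controllability for every Lipschitz nonlinearity with $v(0)=0$, in every dimension. Nothing is assumed about the computed networks. Instead, we ask that the class of weights contain small bumps, which the architecture used for the high-dimensional experiments of \cite{KPT} can represent. Theorem \ref{T:lower} shows that \eqref{main} is optimal. In particular, the rate $\delta^{1/2}$ of \cite{KPT} is false without (A3).

\subsection{Further features of the analysis}
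Three more results accompany \eqref{main}.

\medskip\noindent\emph{(i) Convergence without a controllability hypothesis.}
For both equations and all Lipschitz nonlinearities, times and targets, $J\to0$ implies that the distance to $\cA$ tends to zero (Theorem \ref{T:conv}). With the standard PINN loss the distance can tend to infinity.

\medskip\noindent\emph{(ii) A rate and an exact threshold.}
The bound in \cite[Theorem 3.1]{KPT} is $C((\cW\cL)^{-1/(d+1)}+\delta)^2$, where the width and depth parameters $\cW,\cL$ must be large in an unquantified way depending on $\delta$. For smooth control regions we obtain $C(\cW\cL)^{-\alpha}$ for all $\alpha<4/(d+1)$. We also replace the condition on the penalty parameter by one that is necessary and sufficient for a rich class of weights.

\medskip\noindent\emph{(iii) The open problems in their original form.}
Theorems 3.3 and 3.4 of \cite{KPT} hold for every Lipschitz nonlinearity with the rate $\delta^{1/2}$ (Theorem \ref{T:lip}). This part needs only standard arguments.

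\medskip
Outside the cases of Theorems \ref{T:main} and \ref{T:lip} we prove convergence but no rate. We do not treat bilinear controls, nonlinearities that are only locally Lipschitz, or quadrature and optimization errors.

Section 2 describes the problems and the loss. The upper bounds are proved in Section 3 and the lower bound in Section 4.

\section{Control problems and the WeightedPINN loss}

\subsection{Internal control of heat and wave equations}
Let $\Omega\subset\R^d$ be a smooth bounded domain, $\omega\subset\Omega$ a nonempty open set, and $T>0$. Put $Q_T=(0,T)\times\Omega$, $q_T=(0,T)\times\omega$, $\Sigma_T=(0,T)\times\partial\Omega$ and $\Gamma=\partial Q_T$. A norm without subscript is an $L^2$ norm. For $\nu\in\{1,2\}$ we consider
\begin{equation}\label{pde}
\partial_t^\nu u-\Delta u+v(u)=f\one_\omega\ \text{ in }Q_T,\qquad u=0\ \text{ on }\Sigma_T .
\end{equation}
Here $v(u)=v(t,x,u)$ is measurable, $v(\cdot,\cdot,0)$ is bounded, and $v$ is Lipschitz in $u$ with a uniform constant $\cL_v$.

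\medskip\noindent\textbf{Heat equation} ($\nu=1$). We prescribe $u(0)=u_0$ and $u(T)=z_0$ in $L^2(\Omega)$, and set $X=C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$.

\medskip\noindent\textbf{Wave equation} ($\nu=2$). We prescribe $(u,\partial_tu)(0)=(u_0,u_1)$ and $(u,\partial_tu)(T)=(z_0,z_1)$ in $H^1_0(\Omega)\times L^2(\Omega)$, and set $X=C([0,T];H^1(\Omega))\cap C^1([0,T];L^2(\Omega))$.

\medskip
The admissible set $\cA$ consists of the pairs in $X\times L^2(q_T)$ that satisfy \eqref{pde} and the initial and terminal conditions. As in \cite{KPT}, distances are measured in $X\times L^2(q_T)$.

\subsection{The loss}
We collect the terms of the equation in the vector
\[
\bA(u,f)=(A_1,\dots,A_{d+3})=\big(\partial_t^\nu u,-\partial_{x_1}^2u,\dots,-\partial_{x_d}^2u,v(u),-f\one_\omega\big),
\]
so that the residual is $R=\sum_iA_i$. We write the initial and terminal conditions as a finite list $B_ju=b_j$ in $L^2(\Omega)$. For $\nu=2$ the list contains the values of $u$ and of each first derivative at $t=0$ and $t=T$.

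Let $\lambda,\rho>0$ and let $\Phi$ be a class of weights. The loss of \cite{KPT} is
\begin{align*}
J(u,f)=\sup\Big\{&\frac1{|Q_T|}\Big(\big\|\textstyle\sum_i\phi_iA_i\big\|^2-\rho\sum_i\|\phi_i-1\|^2\Big)
+\frac1{|\Gamma|}\Big(\lambda\,\mathcal S_{\tilde\phi}(u)-\rho\textstyle\sum_k\|\tilde\phi_k-1\|_{L^2(\Sigma_T)}^2\Big)\\
&+\frac1{|\Gamma|}\sum_j\Big(\lambda\|\phi_j'B_ju-\phi_j''b_j\|^2-\rho\|\phi_j'-1\|^2-\rho\|\phi_j''-1\|^2\Big)\Big\}.
\end{align*}
All weights range independently over $\Phi$, and $\phi_j',\phi_j''$ are restricted to the time at which $B_j$ acts. For $\nu=1$ the lateral term is $\mathcal S_{\tilde\phi}(u)=\|\tilde\phi_0u\|^2_{H^{1/2}(\Sigma_T)}$. For $\nu=2$ it is $\|\tilde\phi_0u\|^2_{L^2(\Sigma_T)}+\sum_k\|\tilde\phi_kD_ku\|^2_{H^{1/2}(\Sigma_T)}$, where the $D_k$ are the derivatives tangent to $\Sigma_T$. Taking all weights equal to $1$ gives the standard PINN loss $J_0$.

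Throughout the paper we keep the following assumption of \cite{KPT}.
\begin{itemize}
\item[(H1)] $\Phi$ contains the constant $1$ and is bounded in $C^1(\overline{Q_T})$.
\end{itemize}
Then $0\le J_0\le J$ and $\mathcal S_{\tilde\phi}(u)\le C\|u\|^2_{H^{\nu-1/2}(\Sigma_T)}\le C'\mathcal S_1(u)$. The expressions under the supremum are uniformly Lipschitz on bounded subsets of
\[
\cH=\big(H^\nu(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))\big)\times L^2(q_T),
\]
so $J$ is continuous on $\cH$. Our error estimates hold for all pairs in $\cH$, and in particular for pairs of networks $(u_\theta,f_{\bar\theta})$. Their constants depend on the control problem and on $\lambda,\rho,\Phi$, but not on the pair.

\section{Theoretical error estimates}

Each statement below says which of the following assumptions it uses. We write $B(z,l)$ for the open cube in $\R^{d+1}$ with center $z$ and half-side $l$.
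\begin{itemize}
\item[(H2)] The activation $\sigma$ lies in $W^{2,\infty}_{\rm loc}(\R)$. For each $n\ge3$ there is $C_n$ such that, for $g\in W^{n,\infty}(Q_T)$ and large $\cW,\cL$ with $\log_2\cW\le\cL$, some network $g_\theta$ of width at most $C_n\cW\log\cW$ and depth at most $C_n\cL\log\cL$ satisfies
\[
\|g-g_\theta\|_{W^{2,\infty}}\le C_n\|g\|_{W^{n,\infty}}(\cW\cL)^{-2(n-2)/(d+1)}.
\]
\item[(H3)] There are $c_0\in(0,1)$ and $m\ge1$ such that, for all $z\in Q_T$ and $l\in(0,1]$, some $\phi\in\Phi$ satisfies
\[
c_0l^m\one_{B(z,c_0l)}\le|\phi-1|\le c_0^{-1}l^m\one_{B(z,l)}\quad\text{in }Q_T.
\]
\item[(H4)] $S=\partial\omega\cap\Omega$ is a nonempty smooth compact hypersurface in $\Omega$, and locally $\omega$ lies on exactly one side of $S$.
\item[(H5)] Either $d=1$, or $\Omega\setminus\omega$ is a finite union of disjoint closed balls.
\end{itemize}
Assumption (H2) is the conclusion of the theorem of Yang and He \cite{YH} that is used in \cite{KPT}, after extension of $g$ to a cube. It holds for $\tanh$, the sigmoid, GELU and $\sigma_3=\mathrm{ReLU}^3$, among others. Assumption (H4) allows smooth sets $\omega\Subset\Omega$ and smooth neighborhoods of $\partial\Omega$.

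\begin{Remark}
A fixed architecture with a fixed compact parameter set suffices for (H3). The function
\[
\psi(y)=\sigma_3\Big(l^3-\sum_{i=0}^d\big[\sigma_3(y_i-z_i)+\sigma_3(z_i-y_i)\big]\Big)
\]
uses two hidden layers of width at most $2(d+1)$, and $\phi=1+\psi$ satisfies (H3) with $m=9$. So does $\phi=0.2+4.8/(1+5e^{-\psi})$, which has the form of the weight networks in \cite[Section 4]{KPT}.
\end{Remark}

\subsection{Approximation rate and the penalty threshold}
For $(u,f)\in\cA$ define
\[
\rho_*(u,f)=\max\Big\{\operatorname*{ess\,sup}_{Q_T}|\bA(u,f)|^2,\ 2\lambda\max_j\|b_j\|_{L^\infty}^2\Big\}\in[0,\infty].
\]

\begin{Theorem}\label{T:approx}
Assume {\rm(H2)} and let $(u,f)\in\cA$.
\begin{itemize}
\item[(a)] If $\rho\ge\rho_*(u,f)$, the infimum of $J$ over pairs of networks is zero.
\item[(b)] Suppose that {\rm(H4)} holds, $v$ depends only on $u$, $u\in W^{2,\infty}(Q_T)$ and $\rho>\rho_*(u,f)$. Let $0<\alpha<\frac{4}{\nu(d+1)}$. For all large $\cW,\cL$ with $\log_2\cW\le\cL$ there are networks of width at most $C\cW\log\cW$ and depth at most $C\cL\log\cL$ with
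\[
J(u_\theta,f_{\bar\theta})\le C(\cW\cL)^{-\alpha},
\]
where $C$ does not depend on $\cW,\cL$.
\end{itemize}
\end{Theorem}

\begin{Remark}
The hypotheses on $\rho$ in \cite[Theorems 3.1 and 3.2]{KPT} imply $\rho>\rho_*$. Theorem \ref{T:conv} contains the converse of (a). We do not claim that the exponent in (b) is optimal.
\end{Remark}

\begin{proof}
(a) Elliptic regularity gives $(u,f)\in\cH$. Since $\sum_iA_i=0$, the Cauchy--Schwarz inequality gives, pointwise,
\begin{equation}\label{CS}
\Big(\sum_i\phi_iA_i\Big)^2\le\rho_*\sum_i(\phi_i-1)^2,\qquad
\lambda(\phi_j'-\phi_j'')^2b_j^2\le\rho_*\big((\phi_j'-1)^2+(\phi_j''-1)^2\big).
\end{equation}
Hence $J(u,f)=0$. Networks are dense in $\cH$ by (H2), and $J$ is continuous.

(b) Choose a smooth vector field $\mathbf n$ equal to the inward normal on $\partial\Omega$ and to the normal pointing out of $\omega$ on $S$. Let $\Psi_\eps(t,x)=(t+\eps(T-2t),x+\eps\mathbf n(x))$. There is $c>0$ such that, for small $\eps$, the cube $B(\Psi_\eps(z),c\eps)$ lies in $Q_T$ for all $z\in\overline{Q_T}$, and misses $q_T$ for $z\in Q_T\setminus q_T$. For a function $g$ on $Q_T$, let $g^\eps$ be its convolution with a standard mollifier of radius $c\eps/2$, composed with $\Psi_\eps$.

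Then $f^\eps:=(f\one_\omega)^\eps$ vanishes outside $q_T$, and the $W^{n,\infty}$ norms of $u^\eps$ and $f^\eps$ are $O(\eps^{-n})$. Since $\Psi_\eps-\mathrm{Id}=O(\eps)$ in $C^2$ and $v(u)$ is a Lipschitz function on $Q_T$,
\begin{equation}\label{appr}
\|u^\eps-u\|_{W^{1,\infty}}+\|\bA(u^\eps,f^\eps)-\bA(u,f)^\eps\|_{L^\infty}\le C\eps,\qquad \|u^\eps\|_{W^{2,\infty}}\le C.
\end{equation}
Take $\eps=(\cW\cL)^{-\gamma}$ with $\gamma=\nu\alpha/2<2/(d+1)$, and fix $n$ with $2(n-2)/(d+1)\ge(n+1)\gamma$. By (H2) there are networks within $C\eps$ of $u^\eps$ and $f^\eps$ in $W^{2,\infty}$. Thus \eqref{appr} also holds with $(u_\theta,f_{\bar\theta})$ in place of $(u^\eps,f^\eps)$.

The components of $\bA(u,f)^\eps$ sum to zero, and its squared length is at most $\rho_*$ by convexity. So it satisfies \eqref{CS}. Each interior or endpoint integrand of the loss is therefore at most
\[
\sup_{\xi\ge0}\big[(\sqrt{\rho_*}\,\xi+C\eps)^2-\rho\xi^2\big]\le C'\eps^2 .
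\]
On $\Sigma_T$ we have $\|u_\theta\|_{H^1}\le C\eps$ and $\|u_\theta\|_{H^2}\le C$. The lateral term is thus $O(\eps^2)$ for $\nu=1$ and, by interpolation, $O(\eps)$ for $\nu=2$. Hence $J\le C\eps^{2/\nu}=C(\cW\cL)^{-\alpha}$.
\end{proof}

\subsection{Convergence to the admissible set}
The first lemma describes what the maximization over the weights achieves.

\begin{Lemma}\label{L:local}
Assume {\rm(H3)}. Let $0<l\le1$ and $J(u,f)\le\delta\le l^{2m+d+1}$. For every measurable $E\subset Q_T$,
\[
\iint_E|\bA(u,f)|^2\le C\,\Big|\bigcup_{z\in E}B(z,l)\Big| .
\]
\end{Lemma}

\begin{proof}
Let $\phi_i=1+\psi$ be the weight in (H3), and let all other weights equal $1$. Then $\|R+\psi A_i\|^2\le\rho\|\psi\|^2+|Q_T|\delta$. Also $\|R\|^2\le|Q_T|\delta$, so $\|\psi A_i\|^2\le2\rho\|\psi\|^2+4|Q_T|\delta$. Dividing by $l^{2m}$ gives
\[
\iint_{B(z,c_0l)\cap Q_T}A_i^2\le Cl^{d+1}.
\]
Sum this over a maximal $c_0l$-separated set of points $z\in E$. The cubes $B(z,c_0l)$ cover $E$, and the cubes $B(z,c_0l/2)$ are disjoint.
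\end{proof}

\begin{Lemma}\label{L:stab}
Let $(u,f)\in\cH$ and $J_0(u,f)\le\delta$. If $\tilde u$ solves \eqref{pde} with the prescribed initial data and a control $\tilde f$, then $\|u-\tilde u\|_X\le C(\sqrt\delta+\|f-\tilde f\|)$.
\end{Lemma}

\begin{proof}
Extend $u|_{\Sigma_T}$ to $u_\Sigma\in H^\nu(Q_T)\subset X$ with norm at most $C\sqrt\delta$. The function $e=u-u_\Sigma-\tilde u$ vanishes on $\Sigma_T$, has initial data of size $C\sqrt\delta$, and satisfies
\[
(\partial_t^\nu-\Delta)e=R+(f-\tilde f)\one_\omega-(\partial_t^\nu-\Delta)u_\Sigma-\big(v(u)-v(\tilde u)\big).
\]
The third term is $O(\sqrt\delta)$ in $L^2(0,T;H^{\nu-2}(\Omega))$, and the last is bounded by $\cL_v(|e|+|u_\Sigma|)$. The energy estimate and Gr\"onwall's inequality conclude.
\end{proof}

\begin{Theorem}\label{T:conv}
Let $\nu\in\{1,2\}$. Assume {\rm(H3)} and that $\partial\omega$ has measure zero. If $J(u_n,f_n)\to0$, then $\cA$ contains a pair $(u,f)$ with $\bA(u,f)\in L^\infty(Q_T)$, and
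\[
\dist\big((u_n,f_n),\cA\big)\to0 .
\]
If the uniform closure of $\Phi$ contains a $C^1$ neighborhood of $1$, this pair satisfies $\rho_*(u,f)\le\rho$.
\end{Theorem}

\begin{Remark}
The theorem fails for $J_0$. Take $\nu=1$, $v=0$, $u_0=z_0=0$ and $0\ne\chi\in C_c^\infty(\omega)$. Let $u_n=n^{-1/2}t\chi(x)\sin(nx_1)$ and $f_n=\partial_tu_n-\Delta u_n$. Then $J_0(u_n,f_n)=O(1/n)$. For every admissible control $\tilde f$, parabolic regularity gives $c\sqrt n\le\|u_n(T)\|_{H^1}\le C\|f_n-\tilde f\|$ for large $n$. By density the same happens for networks.
\end{Remark}

\begin{proof}
It suffices to prove convergence along a subsequence of any given subsequence. By Lemma \ref{L:local}, $\bA(u_n,f_n)$ is bounded in $L^2$, and
\begin{equation}\label{equi}
\limsup_{n\to\infty}\iint_E|\bA(u_n,f_n)|^2\le C|\overline E|\qquad(E\subset Q_T\text{ measurable}).
\end{equation}

The space $H^\nu(0,T;L^2)\cap L^2(0,T;H^2)$ embeds compactly in $X$. For $\nu=1$, let $\bar u_n$ solve \eqref{pde} with initial state $u_0$ and control $f_n$. Then $\bar u_n-e^{t\Delta}u_0$ is bounded in this space, and $u_n-\bar u_n\to0$ in $X$ by Lemma \ref{L:stab}. For $\nu=2$, the functions $\partial_t^2u_n$ and $\Delta u_n$ are bounded in $L^2$ and the lateral traces are bounded in $H^{3/2}$, so $u_n$ is itself bounded in this space.

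Along a subsequence, therefore, $u_n\to u$ in $X$ and $f_n\rightharpoonup f$, with $(u,f)\in\cA$ and $\bA(u_n,f_n)\rightharpoonup\bA(u,f)$. By \eqref{equi} for cubes, $\bA(u,f)$ is bounded.

The controls need not converge strongly, so we construct admissible pairs that follow their oscillations. For $\chi\in C_c^\infty(q_T;[0,1])$ put $\tilde u_n=u+\chi(u_n-u)$. This is an admissible state, and $\|\tilde u_n-u_n\|_X\to0$. If $R_n$ is the residual of $(u_n,f_n)$, the control $\tilde f_n$ of $\tilde u_n$ satisfies
\[
\tilde f_n-f_n=(1-\chi)(f-f_n)+\chi R_n+[\partial_t^\nu-\Delta,\chi](u_n-u)+\big[v(\tilde u_n)-(1-\chi)v(u)-\chi v(u_n)\big].
\]
The last three terms tend to zero in $L^2$. By \eqref{equi}, $\limsup\|\tilde f_n-f_n\|^2\le C|\overline E|$ with $E=q_T\cap\{\chi\ne1\}$. Since $|\partial\omega|=0$, this can be made arbitrarily small.

For the last claim, weak lower semicontinuity gives $J(u,f)=0$. Take $\phi_i=1+e_i\psi$, where $e$ is a unit vector and $\psi$ is small in $C^1$. This gives $\iint\psi^2((e\cdot\bA)^2-\rho)\le0$, and by homogeneity the same holds for all $\psi\in C^1$. Hence $|\bA|^2\le\rho$ almost everywhere. The choice $\phi_j'=1+\psi$, $\phi_j''=1-\psi$ gives $2\lambda b_j^2\le\rho$ in the same way.
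\end{proof}

\subsection{Observability up to the final time}
In this subsection and the next we assume (H4) and write $s=T-t$. Let $r(x)$ be the signed distance to $S$, positive in $\omega$. Fix smooth functions $\beta,\zeta_1:\R\to[0,1]$ such that $\beta=1$ on $(-\infty,1]$, $\beta=0$ on $[2,\infty)$, $\zeta_1\in C_c^\infty(0,3)$, and $\zeta_1=1$ on $[1,2]$.

We shall use Caccioppoli's inequality. If $\zeta$ is Lipschitz and compactly supported in space, testing with $\zeta^2y$ on a time interval $(t_1,t_2)$ gives
\begin{equation}\label{cacc}
\|\zeta\nabla y\|^2\le C\|(\zeta y)(t_1)\|^2+C\iint\big(|\nabla\zeta|^2+|\zeta\partial_t\zeta|\big)y^2+C\iint\zeta^2|y|\,|(\partial_t-\Delta)y| .
\end{equation}
The same holds with $s$ in place of $t$.

Under (H5), each component of $\Omega\setminus\omega$ is a ball with some center $x_0$ and radius $L$. When $d=1$ and a component reaches $\partial\Omega$, we first reflect it across that endpoint and extend functions oddly, which preserves the differential inequalities used below. On and near each component we put
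\[
W=\exp\Big(\frac{L^2-|x-x_0|^2}{4s}\Big).
\]

\begin{Lemma}\label{L:ball}
Let $W$ be given by this formula on $(0,\infty)\times\R^d$, with $x_0=0$. Every real $y\in C_c^\infty((0,\infty)\times\R^d)$ satisfies
\begin{equation}\label{ballA}
\|sW^{-1}y\|\le\|s^2W^{-1}(\partial_s-\Delta)y\| .
\end{equation}
There is $s_1=s_1(d,L)>0$ such that, if $y$ is supported in $(0,s_1)\times\{|x|<L\}$, then
\begin{equation}\label{ballB}
\|s^{-1/2}Wy\|\le4\|s^{1/2}W(\partial_s+\Delta)y\| .
\end{equation}
\end{Lemma}

\begin{proof}
Let $\mathsf D=\partial_s+s^{-1}x\cdot\nabla+d/(2s)$ and $\mathsf H=\Delta+L^2/(4s^2)$. Direct computation gives
\[
W^{-1}(\partial_s-\Delta)W=\mathsf D-\mathsf H,\qquad W(\partial_s+\Delta)W^{-1}=\mathsf D+\mathsf H .
\]
The operator $\mathsf D$ is antisymmetric and commutes with $s^2\mathsf H$. Hence, for compactly supported $Z$,
\begin{equation}\label{comm}
2\iint s^j\,\mathsf DZ\,\mathsf HZ=(2-j)\iint s^{j-1}Z\,\mathsf HZ .
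\end{equation}
Also $2\iint s^3Z\,\mathsf DZ=-3\|sZ\|^2$, so $\|s^2\mathsf DZ\|\ge\frac32\|sZ\|$. With $j=4$ in \eqref{comm},
\[
\|s^2(\mathsf D-\mathsf H)Z\|^2=\|s^2\mathsf DZ\|^2+\|s^2\mathsf HZ+sZ\|^2-\|sZ\|^2\ge\tfrac54\|sZ\|^2 .
\]
This proves \eqref{ballA}.

For \eqref{ballB} we first show that, for large $k$ and real $g\in C_c^\infty(\{|x|<L\})$,
\begin{equation}\label{helm}
\|(\Delta+k^2)g\|\ge2.2\,(k/L)\|g\| .
\end{equation}
If $d=1$, Poincar\'e's inequality for $e^{-ikx}(g'+ikg)$ gives
\[
\frac{4L^2}{\pi^2}\|g''+k^2g\|^2\ge\|g'\|^2+k^2\|g\|^2\ge2k^2\|g\|^2-\|g\|\,\|g''+k^2g\| .
\]
Therefore $\|g''+k^2g\|\ge\big(\frac{\pi k}{\sqrt2L}-\frac{\pi^2}{4L^2}\big)\|g\|$. The same bound holds for odd $d$. Indeed, the Radon transform followed by $(d-1)/2$ derivatives in its scalar variable $p$ is a multiple of an $L^2$ isometry. It takes $\Delta$ to $\partial_p^2$ and produces functions supported in $|p|<L$. For even $d$, apply the bound in dimension $d+1$ to $g(x)\chi(x_{d+1})$, with a fixed $\chi$ of small support. This increases $L$ by an arbitrarily small amount and adds an error $C\|g\|$. Since $\pi/\sqrt2>2.2$, we obtain \eqref{helm}.

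With $k=L/(2s)$, \eqref{helm} says that $\|\mathsf HZ(s)\|\ge1.1\,s^{-1}\|Z(s)\|$ for small $s$. With $j=1$ in \eqref{comm},
\[
\|s^{1/2}(\mathsf D+\mathsf H)Z\|^2\ge\int\big(s\|\mathsf HZ(s)\|^2-\|Z(s)\|\,\|\mathsf HZ(s)\|\big)\,ds\ge0.11\,\|s^{-1/2}Z\|^2 .\qedhere
\]
\end{proof}

Now let $\|a\|_{L^\infty(Q_T)}\le\cL_v$, and let $\varphi$ solve the adjoint problem
\begin{equation}\label{adj}
\partial_s\varphi-\Delta\varphi+a\varphi=0\ \text{ in }Q_T,\qquad\varphi|_{\Sigma_T}=0,\qquad\varphi|_{s=0}\in L^2(\Omega).
\end{equation}
The global Carleman estimate \cite{FI}, \cite[Section 1]{FG} and the energy inequality give $b,C>0$, independent of $a$ and $\varphi$, such that
\begin{equation}\label{FI}
\|\varphi|_{t=0}\|^2+\iint_{Q_T}e^{-2b/s}(\varphi^2+|\nabla\varphi|^2)\le C\iint_{q_T}\varphi^2 .
\end{equation}
This holds for every nonempty open $\omega$. We need to remove the exponential factor within distance $s$ of $\omega$. Define the bounded weight
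\[
\varpi=e^{-b/s}+\one_{\{r\ge-s\}},
\]
and add to it the term $sW^{-1}\one_{\Omega\setminus\omega}$ when (H5) holds.

\begin{Lemma}\label{L:obs}
Every solution of \eqref{adj} satisfies $\|\varpi\varphi\|_{L^2(Q_T)}\le C\|\varphi\|_{L^2(q_T)}$, with $C$ independent of $a$.
\end{Lemma}

\begin{proof}
\emph{Step 1: a weight that is convex at scale $s$.}
Let $\kappa_1$ bound $|\nabla^2r|$ near $S$, and let $\mu=250\kappa_1+1$. Choose $r_0\le1/\mu$ so that this bound holds and $r$ is smooth on $\{|r|\le r_0\}\Subset\Omega$. Let $s_0\le\min\{1,T,r_0/8\}$. On $\mathcal O=\{0<s<s_0,\ |r|<r_0\}$ put
\[
p(s,r)=\frac{3r+\mu r^2/2}{s}+\langle r/s\rangle,\qquad
\mathfrak m=\frac{p_{rr}}{s^2}=\frac\mu{s^3}+\frac{\langle r/s\rangle^{-3}}{s^4},\qquad \langle\xi\rangle=\sqrt{1+\xi^2}.
\]
Differentiation gives $p(s,0)=1$ and
\begin{equation}\label{pb}
1\le sp_r\le5,\qquad |p_s|+|p_{rs}|+s|p_{ss}|\le Cs^{-2},\qquad\sum_{j=1}^4|\partial_r^jp|\le C\mathfrak m .
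\end{equation}
Let $\psi=\Lambda p(s,r(x))$. We claim that, for large $\Lambda$ and $y\in C_c^\infty(\mathcal O)$,
\begin{equation}\label{carl}
\Lambda^3\iint\mathfrak m\,e^{2\psi}y^2\le\|e^\psi(\partial_s-\Delta)y\|^2 .
\end{equation}

Put $z=e^\psi y$ and $q=|\nabla\psi|^2+\psi_s$. Then $e^\psi(\partial_s-\Delta)y=P_1z+P_2z$, where $P_1=-\Delta-q$ and $P_2=\partial_s+2\nabla\psi\cdot\nabla+\Delta\psi$. Integration by parts gives
\[
2\iint P_1z\,P_2z=\iint4\nabla^2\psi(\nabla z,\nabla z)+\big[4\nabla^2\psi(\nabla\psi,\nabla\psi)+4\nabla\psi\cdot\nabla\psi_s+\psi_{ss}-\Delta^2\psi\big]z^2 .
\]
Here $\nabla^2\psi=\Lambda(p_{rr}\nabla r\otimes\nabla r+p_r\nabla^2r)$, with $|\nabla r|=1$ and $\nabla^2r\,\nabla r=0$. By \eqref{pb} the bracket is at least $(4\Lambda^3-C\Lambda^2)\mathfrak m$, and $4\nabla^2\psi(\nabla z,\nabla z)\ge-20\kappa_1\Lambda|\nabla z|^2/s$. Moreover,
\[
20\kappa_1\Lambda\iint\frac{|\nabla z|^2}s=20\kappa_1\Lambda\iint\frac{zP_1z+qz^2}s\le\|P_1z\|^2+(500\kappa_1\Lambda^3+C\Lambda^2)\iint\frac{z^2}{s^3}.
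\]
Since $500\kappa_1s^{-3}\le2\mathfrak m$, we get $\|P_1z+P_2z\|^2\ge(2\Lambda^3-C\Lambda^2)\iint\mathfrak mz^2$, which proves \eqref{carl}.

\emph{Step 2: localization.}
Let $\chi=\beta(r/s)\beta(-4r/r_0)\beta(4s/s_0)$ and $y=s^2\chi\varphi$. By \eqref{pb}, $p\le11$ on the support of $\chi$. Inequality \eqref{carl} applies to $(1-\beta(s/\eps))y$ by local regularity and density. The term in which this extra factor is differentiated is $O(\eps\|\varphi\|)$, so \eqref{carl} applies to $y$. We have
\[
(\partial_s-\Delta)y=(2/s-a)y+s^2\big[(\chi_s-\Delta\chi)\varphi-2\nabla\chi\cdot\nabla\varphi\big].
\]
Fix $\Lambda\ge4b/r_0$ so large that the first term is absorbed by the left side of \eqref{carl}. The second term is bounded by $C(|\varphi|+s|\nabla\varphi|)$ and is supported in three regions.

Where $r\le-r_0/4$, we have $p\le1-r_0/(4s)$ and hence $e^\psi\le Ce^{-b/s}$. The same bound on $e^\psi$ holds where $s\ge s_0/4$. Both regions are thus controlled by \eqref{FI}. The third region is $\{s\le r\le2s,\ s\le s_0/2\}\subset q_T$. There, \eqref{cacc} with $\zeta=s\zeta_1(r/s)\beta(2s/s_0)$ gives
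\begin{equation}\label{layer}
\iint_{\{s\le r\le2s,\ s\le s_0/2\}}(\varphi^2+s^2|\nabla\varphi|^2)\le C\iint_{q_T}\varphi^2 .
\end{equation}
Hence $\iint\mathfrak m\,e^{2\psi}y^2\le C\iint_{q_T}\varphi^2$.

On $\{-s\le r\le0,\ s\le s_0/4\}$ we have $\chi=1$, $p\ge-4$ and $\mathfrak m\ge cs^{-4}$, so the integrand is at least $c\varphi^2$. The rest of $\{r\ge-s\}$ lies in $q_T$ or is covered by \eqref{FI}.

\emph{Step 3: the additional term under {\rm(H5)}.}
Decrease $s_0$ so that $s_0\cL_v\le1$. Near each component apply \eqref{ballA} to $y=\beta(r/s)\beta(4s/s_0)\varphi$, with the same approximation at $s=0$. The weight $W^{-1}$ is bounded on the support of $y$. The term $ay$ is absorbed, and the cutoff terms are controlled by \eqref{layer} and \eqref{FI}. The range $s\ge s_0/4$ is again covered by \eqref{FI}.
\end{proof}

The passage to nonlinear equations follows \cite{Zu,FZ}, and does not use (H4).

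\begin{Lemma}\label{L:fix}
Let $\nu\in\{1,2\}$. Fix $F\in L^2(Q_T)$, initial and terminal data, and $M\ge0$. Suppose that whenever $\|a\|_{L^\infty}\le\cL_v$, the Dirichlet problem
\[
\partial_t^\nu y-\Delta y+ay=F+g\one_\omega
\]
has a solution with these data and $\|g\|\le M$. Then the same is true with $ay$ replaced by any Carath\'eodory function $N(t,x,y)$ satisfying $|N|\le\cL_v|y|$.
\end{Lemma}

\begin{proof}
By the energy estimate, all these solutions lie in one compact convex set $\mathcal K\subset L^2(Q_T)$. Fix $\eps>0$. To $z\in\mathcal K$ assign the set of solutions with $\|g\|\le M$ for the potential $a_z=zN(z)/(z^2+\eps)$. This map has nonempty convex values. Its graph is closed, because $a_z$ is bounded and depends continuously on the value of $z$. The Kakutani--Fan--Glicksberg theorem gives a fixed point $y_\eps$. Since $|a_yy-N(y)|\le\cL_v\sqrt\eps$, any limit point of $y_\eps$ as $\eps\to0$ is the required solution.
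\end{proof}

\begin{Lemma}\label{L:corr}
Let $\nu=1$. Suppose that $U\in X$ vanishes on $\Sigma_T$, that $U(T)=z_0$, and that
\[
\partial_tU-\Delta U+v(U)=f\one_\omega+F,\qquad f\in L^2(q_T),\quad F/\varpi\in L^2(Q_T).
\]
Then some $(\tilde u,\tilde f)\in\cA$ satisfies $\|\tilde f-f\|\le C(\|U(0)-u_0\|+\|F/\varpi\|)$. If $F=0$, assumption {\rm(H4)} is not needed.
\end{Lemma}

\begin{proof}
Let $y_0=u_0-U(0)$. For each $a$, by \eqref{FI} and Lemma \ref{L:obs}, the functional
\[
\varphi|_{q_T}\longmapsto\iint_{Q_T}F\varphi-\int_\Omega y_0\,\varphi|_{t=0}
\]
on solutions of \eqref{adj} has norm at most $M=C(\|y_0\|+\|F/\varpi\|)$. Represent it by $g\in L^2(q_T)$ with $\|g\|\le M$. By duality, the solution of $\partial_ty-\Delta y+ay=-F+g\one_\omega$ with $y(0)=y_0$ vanishes at time $T$. Apply Lemma \ref{L:fix} with $N(y)=v(U+y)-v(U)$, and take $(\tilde u,\tilde f)=(U+y,f+g)$.
\end{proof}

\subsection{The logarithmic estimate for the heat equation}

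\begin{Theorem}\label{T:main}
Let $\nu=1$ and $u_0,z_0\in L^2(\Omega)$. Assume {\rm(H3)}, {\rm(H4)} and one of the following.
\begin{itemize}
\item[(i)] $v=v(x,u)$, and $z_0\in H^1_0(\Omega)$ solves $-\Delta z_0+v(z_0)=f^*\one_\omega$ for some $f^*\in L^\infty(\omega)$.
\item[(ii)] $v=V(x)u$ with $V\in L^\infty(\Omega)$.
\item[(iii)] $v=v(u)$ has a Lipschitz derivative, and {\rm(H5)} holds.
\end{itemize}
Then there are $C>0$ and $\delta_0\in(0,1)$ such that, for $0<\delta\le\delta_0$, every $(u,f)\in\cH$ with $J(u,f)\le\delta$ satisfies
\[
\dist\big((u,f),\cA\big)\le C|\log\delta|^{-1/2}.
\]
\end{Theorem}

\begin{Remark}
The proof runs the computed trajectory ahead by a time $\tau\approx1/|\log\delta|$, which leaves enough time to remove the terminal error. A translated control need not be close to the original in $L^2$. We therefore keep the original trajectory in most of $q_T$ and join the two across a layer of width comparable to $\sqrt\tau+s$. Most of this layer lies outside $q_T$, and Lemma \ref{L:obs} allows us to cancel the error produced there.
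\end{Remark}

\begin{proof}
\emph{Step 1: a reference trajectory.}
We use a solution $(u^*,f^*)$ of \eqref{pde} with $u^*(T)=z_0$ and with $\partial_tu^*$, $f^*$ bounded. In case (i) take $u^*=z_0$. In the other cases Theorem \ref{T:conv} provides one if $\inf_\cH J=0$. If $\inf_\cH J>0$, the theorem holds trivially for small $\delta_0$.

Let $\tau=B/|\log\delta|$ and $h=\sqrt\tau$, where $B=4b+(\operatorname{diam}\Omega)^2+1$. Thus $\sqrt\delta=e^{-B/(2\tau)}$. For small $\delta_0$, the number $\tau$ is small and $\delta\le\tau^{2m+d+1}\le\tau^4$.

Let $\bar u$ solve \eqref{pde} with initial state $u_0$ and control $f$. Put
\[
y=\bar u-u^*,\qquad k=(f-f^*)\one_\omega,\qquad N(t,y)=v(u^*(t)+y)-v(u^*(t)).
\]
Then $\mathcal Py:=\partial_ty-\Delta y+N(t,y)=k$. By Lemma \ref{L:stab},
\begin{equation}\label{close}
\|y-(u-u^*)\|_X+\|y(T)\|\le C\sqrt\delta .
\end{equation}
Extend $y$ to $t>T$ by the Dirichlet heat flow, so that $\|y(t)\|\le C\sqrt\delta$ there. Write $y_\tau(t)=y(t+\tau)$. On $Q^\tau=Q_T\cap\{s\ge\tau\}$ put $k_\tau(t)=k(t+\tau)$ and $w=y-y_\tau$. On $Q^\tau$ we have
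\[
\mathcal Py_\tau=k_\tau+G,\qquad G=N(t,y_\tau)-N(t+\tau,y_\tau).
\]
In cases (i) and (ii), $G=0$. In case (iii), $|G|\le C\tau|y_\tau|$, and Step 5 will show that
\begin{equation}\label{G}
\|G/\varpi\|_{L^2(Q^\tau)}\le C\sqrt\tau .
\end{equation}

\emph{Step 2: bounds on thin sets.}
Consider the subsets $D'=\{s\le2\tau\}$ and $D(l)=\{s\le l,\ |r|\le l\}$ of $Q_T$, and let $\mathfrak a=|\partial_t(u-u^*)|^2+k^2$. Lemma \ref{L:local}, applied at scale $\tau$, gives
\begin{equation}\label{thin}
\iint_{Q_T}\mathfrak a\le C,\qquad\iint_{D'}\mathfrak a\le C\tau,\qquad\iint_{D(l)}\mathfrak a\le Cl^2\quad(l\ge\tau/2).
\end{equation}
A point of any of these three sets $D$ stays in $D$ when $t$ increases toward $T$. Integrating $\partial_t(u-u^*)$ in time and using \eqref{close}, we find
\begin{equation}\label{w}
\iint_{D\cap Q^\tau}w^2\le2\tau^2\iint_D\mathfrak a+C\delta,\qquad\iint_{D\cap Q^\tau}(k-k_\tau)^2\le4\iint_D\mathfrak a,\qquad\|w(0)\|^2\le C\tau .
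\end{equation}
In the same way $\|y_\tau\|\le C$, and hence $\|G\|\le C\tau$.

\emph{Step 3: the transition layer.}
Put $\kappa=\min\{1,r_0/(8T)\}$ and
\[
\ell=h+\kappa s,\qquad\xi=\frac{h-r}{\ell},\qquad\eta=\big(1-\beta(s/\tau)\big)\beta(2\xi),\qquad\vartheta=1-\beta(2s/\tau).
\]
Let $E=Q^\tau\cap\{1/4\le\xi\le2\}$. On $E$ we have $|r|\le2\ell<r_0$ and $s\le\ell/\kappa$. Also, $r>0$ and $\xi\ge1/4$ together force $r<h$ and $\ell<4h$. Finally, $\xi<1$ forces $r>-s$. Therefore
\begin{equation}\label{supp}
\begin{gathered}
\{\eta\ne0\}\subset Q^\tau\cap\{r\ge-s\},\qquad q_T\cap\{\eta\ne1\}\subset D'\cup D(Ch),\\
E\cap q_T\subset D(Ch),\qquad E\cap\{\ell\le l\}\subset D(Cl).
\end{gathered}
\end{equation}
The derivatives of $\eta$ satisfy
\[
|\nabla\eta|\le C\ell^{-1}\one_{\{1/2\le\xi\le1\}},\qquad|\partial_t\eta|+|\Delta\eta|\le C\ell^{-2}\one_E+C\tau^{-1}\one_{D'} .
\]
Split $E$ according to $2^jh\le\ell<2^{j+1}h$. By \eqref{thin}--\eqref{supp},
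\begin{equation}\label{dy}
\iint_E\frac{w^2}{\ell^4}\le C\sum_{j\ge0}\frac{\tau^2(2^jh)^2+\delta}{(2^jh)^4}\le C\tau,\qquad\iint_{D'\cap Q^\tau}\frac{w^2}{\tau^2}\le C\tau .
\end{equation}

Apply \eqref{cacc} to $w$ on $Q^\tau$ with $\zeta=\ell^{-1}\zeta_0(\xi)$, where $\zeta_0\in C_c^\infty(1/4,2)$ equals $1$ on $[1/2,1]$. At $t=0$ we have $\ell\ge\kappa T$. Since $|(\partial_t-\Delta)w|\le\cL_v|w|+|k-k_\tau|+|G|$ and $k-k_\tau$ vanishes outside $q_T$,
\begin{equation}\label{grad}
\iint_{Q^\tau}|\nabla\eta|^2|\nabla w|^2\le C\|w(0)\|^2+C\iint_E\big(\ell^{-4}w^2+(k-k_\tau)^2+G^2\big)\le C\tau .
\end{equation}

\emph{Step 4: construction of an admissible pair.}
Let $Y=\vartheta y_\tau+\eta w$ and $F=\mathcal PY-k$. Then $Y$ vanishes on $\Sigma_T$, $Y(T)=0$, and $\|Y(0)-y(0)\|\le\|w(0)\|\le C\sqrt\tau$.

On $Q^\tau$ we have $Y=\eta y+(1-\eta)y_\tau$. With every $N$ evaluated at time $t$,
\begin{align*}
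F-(1-\eta)G={}&(1-\eta)(k_\tau-k)+(\partial_t\eta-\Delta\eta)w-2\nabla\eta\cdot\nabla w\\
&+\big[N(Y)-\eta N(y)-(1-\eta)N(y_\tau)\big].
\end{align*}
The bracket is bounded by $2\cL_v\eta|w|$. The right side is thus supported in $\{r\ge-s\}$, where $\varpi\ge1$. Its norm is at most $C\sqrt\tau$ by \eqref{thin}--\eqref{grad}.

For $s<\tau$ we have $F=(\partial_t\vartheta)y_\tau+N(t,\vartheta y_\tau)-k$. The last term is supported in $q_T\cap D'$ and has norm at most $C\sqrt\tau$. The first two vanish for $s<\tau/2$. After division by $\varpi$ their norm is at most $C\tau^{-1}e^{2b/\tau}\sqrt\delta\le C\sqrt\tau$, because $B>4b$.

Together with \eqref{G}, this gives $\|F/\varpi\|\le C\sqrt\tau$. Lemma \ref{L:corr}, applied to $U=u^*+Y$, yields $(\tilde u,\tilde f)\in\cA$ with $\|\tilde f-f\|\le C\sqrt\tau$. By Lemma \ref{L:stab}, also $\|\tilde u-u\|_X\le C\sqrt\tau$. This is the asserted bound.

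\emph{Step 5: proof of \eqref{G} in case {\rm(iii)}.}
Let $\hat y=\vartheta y_\tau$. It suffices to prove
\begin{equation}\label{decay}
\|s^{-1/2}W\hat y\|_{L^2(Q_T\setminus q_T)}\le C .
\end{equation}
Indeed, $\varpi\ge1$ on $q_T$, while on $Q^\tau\setminus q_T$ we have $|G|/\varpi\le C\tau s^{-1}W|y_\tau|\le C\sqrt\tau\,s^{-1/2}W|\hat y|$.

Outside $q_T$,
\begin{equation}\label{ineq}
|(\partial_s+\Delta)\hat y|\le\cL_v|\hat y|+|y_\tau\partial_s\vartheta|,\qquad\|Wy_\tau\partial_s\vartheta\|\le C\tau^{-1}e^{L^2/(2\tau)}\sqrt\delta\le C,
\end{equation}
since $B>L^2$. Integrating $\partial_t(u-u^*)$ from time $T$ and using \eqref{close} and \eqref{thin}, we obtain $\iint_{D(l)}\hat y^2\le C(l^4+\delta)\le Cl^4$ for $l\ge\tau/2$. A dyadic sum in $s$ gives the first of the bounds
\begin{equation}\label{edge}
\iint_{\{|r|\le3s\}}s^{-3}\hat y^2\le C,\qquad\iint_{\{s\le-r\le2s,\ s\le s_0/2\}}s^{-1}|\nabla\hat y|^2\le C .
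\end{equation}
The second follows from the first, from \eqref{ineq}, and from \eqref{cacc} with $\zeta=s^{-1/2}\zeta_1(-r/s)\beta(2s/s_0)$; recall that $\hat y=0$ for $s\le\tau/2$.

Decrease $s_0$ so that $s_0\le s_1$ and $4s_0\cL_v\le1$. In each component apply \eqref{ballB}, by density, to $\chi\hat y$ with $\chi=(1-\beta(-r/s))\beta(4s/s_0)$. The term $\cL_v|\hat y|$ in \eqref{ineq} is absorbed, and the other term is bounded. Where $\chi\ne1$ we have $-r\le2s$ or $s\ge s_0/4$, and hence $W\le C$. The cutoff terms are therefore bounded by \eqref{edge} and $\|\hat y\|\le C$, and so is $\|s^{-1/2}W(1-\chi)\hat y\|$. This proves \eqref{decay}.
\end{proof}

\subsection{Square-root estimates for nonlinear heat and wave equations}
We now answer the two questions of \cite{KPT} under the hypotheses used there. None of (H2)--(H5) is needed.

\begin{Theorem}\label{T:lip}
Let $(u,f)\in\cH$ and $J_0(u,f)\le\delta$. Then $\dist((u,f),\cA)\le C\sqrt\delta$ in each of the following cases.
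\begin{itemize}
\item[(a)] $\nu=1$, and there are $F_\delta\in L^2(q_T)$ and $u_\delta\in L^2(\Omega)$ with $\|F_\delta\|^2+\|u_\delta\|^2\le\delta$ such that the control $f+F_\delta$ steers \eqref{pde} from $u_0+u_\delta$ to $z_0$.
\item[(b)] $\nu=2$, and for every $a\in L^\infty(Q_T)$ the Dirichlet problem $\partial_t^2y-\Delta y+ay=g\one_\omega$ is exactly controllable in $H^1_0(\Omega)\times L^2(\Omega)$ at time $T$ with $g\in L^2(q_T)$.
\end{itemize}
\end{Theorem}

\begin{Remark}
The hypothesis in (a) is (A3) of \cite{KPT}, written for the nonlinear equation. The hypothesis in (b) is the only use made there of the geometric assumptions (A4) and (A5). It holds, for example, if $\omega$ is a neighborhood of $\partial\Omega$ in $\Omega$ and $T>2\max_{x\in\overline\Omega}|x-x_0|$ for some $x_0\notin\overline\Omega$; see \cite{FYZ,LM}.
\end{Remark}

\begin{proof}
(a) Apply Lemma \ref{L:corr} with $F=0$ to the given trajectory, and then Lemma \ref{L:stab}.

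(b) By duality, the Dirichlet solutions of $\partial_t^2\varphi-\Delta\varphi+a\varphi=0$ satisfy
\[
\|(\varphi,\partial_t\varphi)(T)\|_{L^2\times H^{-1}}\le C_a\|\varphi\|_{L^2(q_T)} .
\]
We claim that $C_a$ can be taken uniform for $\|a\|_{L^\infty}\le\cL_v$. Otherwise there are $a_n\to a$ weakly-$*$ and solutions $\varphi_n$ with terminal data of norm one and $\|\varphi_n\|_{L^2(q_T)}\to0$. Let $\varphi_n^0$ be the free wave with the same terminal data. Then $\varphi_n-\varphi_n^0$ is bounded in $H^1(Q_T)$, so a subsequence of $\varphi_n^0$ converges in $L^2(q_T)$. By observability for the zero potential, the terminal data converge strongly. Hence $\varphi_n$ converges in $L^2(Q_T)$ to a solution for the potential $a$ that has nonzero data and vanishes on $q_T$. This is a contradiction.

Let $\bar u$ solve \eqref{pde} with the prescribed initial data and the control $f$. By Lemma \ref{L:stab} it misses the target by at most $C\sqrt\delta$. Apply Lemma \ref{L:fix} with $N(y)=v(\bar u+y)-v(\bar u)$, $F=0$, zero initial data, and this miss as terminal data. We obtain $(\bar u+y,f+g)\in\cA$ with $\|g\|\le C\sqrt\delta$, and Lemma \ref{L:stab} concludes.
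\end{proof}

\section{Optimality of the logarithmic rate}

Write $x=(x_1,x')$, and let $K=\Omega\setminus\omega$ be a compact set with smooth boundary such that
\begin{equation}\label{K}
[-2,2]\times\{|x'|\le4\}\subset K\subset[-2,2]\times\R^{d-1}.
\end{equation}
For $d=1$ this means $K=[-2,2]$.

\begin{Theorem}\label{T:lower}
Let $\nu=1$, $d\ge1$, $v=0$ and $u_0=z_0=0$, and let $T,\lambda,\rho>0$ be arbitrary. Assume \eqref{K} and {\rm(H2)}. There is $c>0$ such that, for every small $\delta>0$, some networks satisfy
\[
J(u_\theta,f_{\bar\theta})\le\delta\qquad\text{and}\qquad\dist\big((u_\theta,f_{\bar\theta}),\cA\big)\ge c|\log\delta|^{-1/2}.
\]
\end{Theorem}

\begin{Remark}
This example falls under cases (i) and (ii) of Theorem \ref{T:main} in every dimension, and under all three cases when $d=1$.
\end{Remark}

\begin{proof}
By density and continuity, it suffices to find, for each large $n$, a pair $(u,f)\in\cH$ with $J(u,f)\le C4^{-n}$ and $\dist((u,f),\cA)\ge cn^{-1/2}$. Put $\tau=1/(16n)$ and $h=\sqrt\tau$, and assume $4\tau\le T$.

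\emph{Step 1: primitives of the heat kernel.}
For $a,s,\zeta>0$ let
\[
E_a(s,\zeta)=\frac1{\Gamma(a)}\int_0^s(s-t)^{a-1}t^{-1/2}e^{-\zeta^2/(4t)}\,dt>0,
\]
where $\Gamma(a)$ is Euler's function. The Laplace transform in $s$ is $\sqrt\pi\,p^{-a-1/2}e^{-\zeta\sqrt p}$. Hence $\partial_sE_{a+1}=E_a$ and $\partial_\zeta E_{a+1/2}=-E_a$. The substitution $1/t=1/s+4y/\zeta^2$ gives
\[
E_a(s,\zeta)=s^{2a-1/2}\Big(\frac2\zeta\Big)^{2a}e^{-\zeta^2/(4s)}\,\frac1{\Gamma(a)}\int_0^\infty y^{a-1}e^{-y}\Big(1+\frac{4sy}{\zeta^2}\Big)^{-a-1/2}dy .
\]
This formula is analytic in $s>0$ and extends $E_a$ holomorphically to $\operatorname{Re}\zeta>0$, where the two identities persist. For $|x_1|\le2$ we have $\operatorname{Re}(2\pm ix_1)^2\ge0$, and therefore
\begin{equation}\label{Ea}
|E_a(s,2\pm ix_1)|\le s^{2a-1/2}.
\end{equation}

Let $e_a(s,z)=\frac12[E_a(s,2+iz)+E_a(s,2-iz)]$ for $|\operatorname{Im}z|<2$. This function is even in $z$ and real for real $z$, and $-\partial_z^2e_{5/4}=\partial_se_{5/4}=e_{1/4}$. With $\gamma(s)=e_{5/4}(s,0)$, its Taylor expansion reads
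\[
e_{5/4}(s,x_1)=\sum_{k\ge0}(-1)^k\gamma^{(k)}(s)\frac{x_1^{2k}}{(2k)!}.
\]
In this series, multiply $\gamma$ by a cutoff of Gevrey order $3/2$ that equals $1$ for $s\le T/2$ and $0$ for $s\ge T$. Since the order is less than $2$, the new series converges with all derivatives, locally uniformly in $(0,\infty)\times\R$. Its sum $w_*$ solves $(\partial_s+\partial_{x_1}^2)w_*=0$, equals $e_{5/4}$ for $s\le T/2$, and vanishes for $s\ge T$. By \eqref{Ea}, $w_*$ and its first two derivatives in $x_1$ are bounded on $(0,\infty)\times[-2,2]$.

\emph{Step 2: a pair with small loss.}
Let $\mu_n$ be the law of $\tau$ plus a sum of $n$ independent variables, each uniform on $[0,\tau/n]$. It is supported in $[\tau,2\tau]$. Define
\[
U(t,x_1)=\int w_*(T-t+s,x_1)\,d\mu_n(s).
\]
Then $U$ solves the heat equation and $U(0)=0$. The functions $U$, $\partial_{x_1}U$ and $\partial_{x_1}^2U=\partial_tU$ are bounded on $[0,T]\times[-2,2]$, uniformly in $n$. Since $e_{5/4}=\partial_s^ne_{n+5/4}$, \eqref{Ea} gives, for $|x_1|\le2$,
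\[
|U(T,x_1)|=\Big(\frac n\tau\Big)^n\Big|\sum_{j=0}^n(-1)^j\binom nj e_{n+5/4}\Big(\tau+\frac{j\tau}n,x_1\Big)\Big|\le\Big(\frac{2n}\tau\Big)^n(2\tau)^{2n+2}\le2^{-n}.
\]

Let $\mathcal E$ be a linear extension operator from $[-2,2]$ to $\R$ that is bounded in both $C^0$ and $C^2$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $K$, and put
\[
u(t,x)=\eps_0\chi(x)\,(\mathcal EU(t,\cdot))(x_1),\qquad f=\partial_tu-\Delta u .
\]
Then $f=0$ on $(0,T)\times K$. For a small $\eps_0>0$ independent of $n$ we have $|\bA(u,f)|^2\le\rho$. As in \eqref{CS}, the interior part of the loss is nonpositive for all weights. The lateral and initial conditions hold exactly. Thus $J(u,f)\le C\|u(T)\|^2\le C4^{-n}$.

\emph{Step 3: the distance to $\cA$.}
The function $U(T,z)=\int e_{5/4}(s,z)\,d\mu_n(s)$ is holomorphic for $|\operatorname{Im}z|<2$. At $z_*=i(2-h)$, positivity and the scaling $E_{1/4}(s,h)=h^{-1/2}E_{1/4}(s/\tau,1)$ give
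\begin{equation}\label{low}
|\partial_z^2U(T,z_*)|\ge\frac12\int E_{1/4}(s,h)\,d\mu_n(s)\ge ch^{-1/2}.
\end{equation}

Let $(\tilde u,\tilde f)\in\cA$. The function $\chi(u-\tilde u)$ solves the heat equation in $\R^d$ with zero initial state and a source $g$ that vanishes outside $q_T$. The energy estimate gives $\|g\|\le C\|f-\tilde f\|$. At time $T$ this function equals $\eps_0U(T,x_1)$ on $K$. Averaging Duhamel's formula over the unit ball in $x'$ gives, for real $|z|<2$ and with $s=T-t$,
\begin{equation}\label{duh}
\eps_0U(T,z)=\iint_{q_T}(4\pi s)^{-1/2}e^{-(z-x_1)^2/(4s)}\,\Theta(s,x')\,g(t,x)\,dx\,dt .
\end{equation}
Here $\Theta$ is the heat flow in $\R^{d-1}$ of the normalized indicator of the unit ball, and $\Theta=1$ if $d=1$. It is bounded, and $\Theta\le Ce^{-2/s}$ for $|x'|>4$.

By \eqref{K}, each point of $\omega$ has $|x_1|>2$ or $|x'|>4$. The kernel in \eqref{duh} is therefore bounded on $q_T$, locally uniformly for $z$ in the square $|\operatorname{Re}z|+|\operatorname{Im}z|<2$. Both sides of \eqref{duh} are holomorphic on this square, so they agree there.

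At $z_*$ the second derivative of the kernel is at most $Cs^{-5/2}e^{((2-h)^2-x_1^2)/(4s)}\Theta$. This is bounded where $|x'|>4$. Where $|x_1|>2$, we have $x_1^2-(2-h)^2\ge4(|x_1|-2)+2h$. Its squared norm in $L^2(q_T)$ is thus at most
\[
C+C\int_0^\infty\!\!\int_0^\infty s^{-5}e^{-(2\xi+h)/s}\,d\xi\,ds\le Ch^{-3}.
\]
Hence $|\partial_z^2U(T,z_*)|\le Ch^{-3/2}\|f-\tilde f\|$. Comparison with \eqref{low} gives $\|f-\tilde f\|\ge ch=c/(4\sqrt n)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000), 583--616.
\bibitem{Zu} E. Zuazua, Exact controllability for semilinear wave equations in one space dimension, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 10 (1993), 109--129.
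\bibitem{FYZ} X. Fu, J. Yong and X. Zhang, Exact controllability for multidimensional semilinear hyperbolic equations, \emph{SIAM J. Control Optim.} 46 (2007), 1578--1614.
\bibitem{RPK} M. Raissi, P. Perdikaris and G. E. Karniadakis, Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, \emph{J. Comput. Phys.} 378 (2019), 686--707.
\bibitem{KPT} M. Kurbanov, M.-N. Phung and M.-B. Tran, Computational control of nonlinear partial differential equations using machine learning, arXiv:2604.22414.
\bibitem{GKP} C. J. Garc\'ia-Cervera, M. Kessler and F. Periago, Control of partial differential equations via physics-informed neural networks, \emph{J. Optim. Theory Appl.} 196 (2023), 391--414.
\bibitem{Hien} Nguyen Gia Hien, Residual-based error control for neural Galerkin reconstruction of minimum-norm wave controls, arXiv:2610.15220.
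\bibitem{MT} A. M\"unch and E. Tr\'elat, Constructive exact control of semilinear 1D wave equations by a least-squares approach, \emph{SIAM J. Control Optim.} 60 (2022), 652--673.
\bibitem{LM} J. Lemoine and A. M\"unch, Constructive proof of the exact controllability for semi-linear wave equations, arXiv:2101.06446.
\bibitem{NTT} T.-P. Nguyen, M.-B. Tran and S. Tu, Neural-spectral and Newton-HUM methods for reconstructing controls of wave equations, arXiv:2606.28029.
\bibitem{LMM} J. Lemoine, I. Mar\'in-Gayte and A. M\"unch, Approximation of null controls for semilinear heat equations using a least-squares approach, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), 63.
\bibitem{Kwon} S.-S. Kwon, Quantitative soft-to-hard terminal constraint convergence for the heat equation, arXiv:2605.14060.
\bibitem{QMD} Nguyen Thanh Quang, Ta Thi Thanh Mai and Bui Xuan Dieu, Direct and indirect physics-informed neural networks for Dirichlet boundary control of semilinear parabolic equations: A conditional error analysis, arXiv:2609.14269.
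\bibitem{MS} V. J. Mizel and T. I. Seidman, An abstract bang-bang principle and time-optimal boundary control of the heat equation, \emph{SIAM J. Control Optim.} 35 (1997), 1204--1216.
\bibitem{DE} J. Dard\'e and S. Ervedoza, On the reachable set for the one-dimensional heat equation, \emph{SIAM J. Control Optim.} 56 (2018), 1692--1715.
\bibitem{ET} S. Ervedoza and A. Tendani-Soler, On the reachable space for parabolic equations, arXiv:2507.15407.
\bibitem{MRR1} P. Martin, L. Rosier and P. Rouchon, Null controllability of the heat equation using flatness, \emph{Automatica} 50 (2014), 3067--3076.
\bibitem{MRR2} P. Martin, L. Rosier and P. Rouchon, On the reachable states for the boundary control of the heat equation, \emph{Appl. Math. Res. Express} (2016), 181--216.
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
\bibitem{YH} Y. Yang and J. He, Deep neural networks with general activations: Super-convergence in Sobolev norms, arXiv:2508.05141.
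\bibitem{FG} E. Fern\'andez-Cara and S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, \emph{SIAM J. Control Optim.} 45 (2006), 1395--1446.
\end{thebibliography}
\end{document}
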